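# Approximating Kullback–Leibler Clustering via Pruned Divergence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to partition $n$ probability distributions on $d$ outcomes into $k$ clusters with minimum total Kullback–Leibler (KL) divergence to the cluster means. For unrestricted inputs, the best approximation factor known to us is $O(\log n)$, even for fixed $k$, and the best known lower bound is APX-hardness. We settle whether a constant factor is possible. For every fixed $k$ and $\epsilon$, we give a $(1+\epsilon)$-approximation running in time $nd\,\mathrm{polylog}(n)$, with no assumption on the distributions. It prunes the data with random probes and then pads the resulting centers so that a directed triangle inequality applies. When $k$ is part of the input, we show that every constant factor is NP-hard, and that a factor $c\log n$ is NP-hard for weighted inputs. The running time of the scheme is doubly exponential in $1/\epsilon$. Under the randomized Exponential Time Hypothesis, this is necessary already for $k=3$.

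## 1 Introduction

Many data sets are collections of distributions. A word can be described by the contexts it occurs in [18], a feature value by the class labels that accompany it [10], and a channel output by the posterior it induces on the input [14]. Summarizing such data means merging similar distributions while losing as little information as possible.

Let $V$ be a set of $n$ points. Each $v\in V$ has a distribution $p_v$ on $d$ outcomes and a positive integer weight $w_v$. Distributions may repeat. For $C\subseteq V$, write $w(C)=\sum_{v\in C}w_v$ and $q_C=\sum_{v\in C}w_vp_v/w(C)$, and put $W=w(V)$. With $D$ denoting KL divergence, *KL clustering* is the problem

$$
\mathrm{OPT}=\min_{C_1,\dots,C_k}\ \sum_{j=1}^k F(C_j),\qquad F(C)=\sum_{v\in C}w_vD(p_v\|q_C),\tag{1}
$$

where the minimum is over partitions of $V$. Draw $X\in V$ in proportion to weight and draw $Y$ from $p_X$. Then the objective, divided by $W$, is the mutual information with $Y$ that is lost when $X$ is replaced by its cluster.

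For squared Euclidean distance, the analogue of (1) is $k$-means. That problem has constant-factor algorithms for all $k$ and approximation schemes for fixed $k$. KL divergence is harder to handle because it is asymmetric, violates the triangle inequality, and is singular on the boundary of the simplex. For example, if the $p_v$ are distinct point masses, then all pairwise divergences are infinite, and the mean of any proper subset of a cluster is a center of infinite cost. Earlier schemes exclude such inputs by bounding all probabilities away from zero. This leaves open whether either guarantee for $k$-means holds for (1) in general.

### 1.1 Main Contribution

We answer both questions.

- **Fixed $k$ (Theorem 1).** A randomized algorithm finds a $(1+\epsilon)$-approximation in time $nd\,(2+\log W)^{(k/\epsilon)^{O(1/\epsilon)}}$. Zero and arbitrarily small probabilities are allowed.
- **General $k$ (Theorem 2).** Unless P = NP, no constant factor is achievable in polynomial time, even with unit weights. With weights written in binary, a factor $c\log n$ is NP-hard.
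- **Dependence on $\epsilon$ (Theorem 3).** For $k=3$ and unit weights, a factor $1+c/\log n$ is NP-hard. Hence the double exponential in Theorem 1 cannot be removed under the randomized Exponential Time Hypothesis (ETH).

The algorithm follows the approach of Zhou, Ouyang, Chang, Bilmes and Guestrin [21] to submodular maximization. They record on a directed edge the loss from discarding its head and keeping its tail. They repeatedly sample probes and discard a constant fraction of the elements, namely those of least divergence from the probes. A directed triangle inequality then lets the few retained elements stand in for an unknown optimal set.

For KL divergence, a useful directed triangle inequality holds along *dominated* edges, where the tail is coordinatewise at least a fixed fraction of the head. Probes alone do not give such edges. Our main step is to create them by adding to every center a small multiple of the residual error of the whole data set.

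### 1.2 Related Work

Lloyd-type heuristics for (1) are standard [4, 10], but have no approximation guarantee. Chaudhuri and McGregor [6] compared KL divergence with Hellinger distance and obtained an $O(\log n)$-approximation for unit weights. We use the same proxy.

Ackermann, Blömer and Sohler [3] extended the sample-and-prune scheme of Kumar, Sabharwal and Sen [13] to dissimilarities for which a constant-size sample determines a good center. This covers KL divergence when all probabilities lie in a fixed interval bounded away from zero. The coreset and seeding results of [1, 16] need a similar condition. Their bounds become vacuous as the smallest probability tends to zero.

Problem (1) is NP-hard [2] and APX-hard [8]. For the related objective of entropy impurity, constant factors are known for $k=2$ [15]. Cicalese, Laber and Murtinho [8] give a factor $O(\log^2\min\{d,k\})$ for that objective, and an approximation scheme for fixed $d$. These guarantees do not transfer to (1).

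Several of our tools are borrowed. Lemma 1 is a standard comparison from statistics (see [20]). Lemma 3 is essentially the successive-sampling bound of Mettu and Plaxton [17]. Replacing rarely sampled points by nearby representatives is used for constrained $k$-means in [5]. Lemma 4 is a KL counterpart of the sampling lemma of Inaba, Katoh and Imai [12]. Smoothing a center to remove its zeros is a common heuristic. The new parts are a smoothing rule with a multiplicative guarantee, Lemma 4, and the reductions of Section 4.

## 2 Divergence Graph

It is convenient to allow unnormalized vectors. For $p,q\in\mathbb R_{\ge0}^d$, let

$$
D(p\|q)=\sum_y\Big(p(y)\ln\frac{p(y)}{q(y)}-p(y)+q(y)\Big),\qquad h(p,q)=\sum_y\Big(\sqrt{p(y)}-\sqrt{q(y)}\Big)^2,
$$

with the usual conventions at zero. On distributions, $D$ is KL divergence. Inequalities between vectors are coordinatewise, and $\log$ has base 2.

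**Definition 1.** The *divergence graph* has node set $\mathbb R_{\ge0}^d$. Its edge $c\to p$ has weight $D(p\|c)$. The edge is *$M$-dominated*, for $M\ge1$, if $p\le Mc$.

The weight is the loss from discarding $p$ and representing it by $c$. We compare it with the squared Hellinger distance $h$. Since $\sqrt h$ is a metric,

$$
h(p,r)\le 2h(p,q)+2h(q,r).\tag{2}
$$

Also, $h$ is jointly convex and homogeneous of degree one, so for $\lambda_i\ge0$,

$$
h\Big(\sum_i\lambda_ip_i,\sum_i\lambda_iq_i\Big)\le\sum_i\lambda_ih(p_i,q_i).\tag{3}
$$

**Lemma 1.** Always $h(p,c)\le D(p\|c)$. If $c\to p$ is $M$-dominated, then $D(p\|c)\le(2+\ln M)\,h(p,c)$.

The proof is in the Appendix. Expanding the definition of $D$ gives the well-known identity [4]

$$
\sum_{v\in C}w_vD(p_v\|c)=F(C)+w(C)\,D(q_C\|c).\tag{4}
$$

Thus the mean is the best center, and refining a partition never increases its cost. We also obtain a directed triangle inequality for the paths $c\to q_C\to p_v$.

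**Lemma 2.** If $c\to q_C$ is $M$-dominated, then

$$
\sum_{v\in C}w_vD(p_v\|c)\le F(C)+(2+\ln M)\,w(C)\,h(q_C,c).
$$

*Proof.* Apply Lemma 1 to the last term of (4). ∎

A good center therefore needs to be close to $q_C$ in Hellinger distance and to dominate it. The domination can be crude, because $M$ enters only through its logarithm.

## 3 Divergence Sparsification

Assume $2\le k\le n$. Throughout this section, fix an optimal partition into nonempty clusters $C_1,\dots,C_k$, with means $q_j$ and weights $W_j$. We first reduce (1) to estimating these means in Hellinger distance, and then find the estimates by pruning. Omitted proofs are in the Appendix.

### 3.1 Clustering as Hellinger Estimation

**Definition 2.** A tuple $(z_1,\dots,z_k)$ of nonnegative vectors is *$\eta$-accurate* if $\sum_jW_j\,h(q_j,z_j)\le\eta\,\mathrm{OPT}$.

An accurate tuple may still have infinite KL cost, so we modify it. Assign every point $v$ to a vector $z_{a(v)}$ nearest to it under $h$, and let $A_i=\{v:a(v)=i\}$. The *residual* is the vector $S$ given by

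$$
S(y)=\sum_{v\in V}w_v\Big(\sqrt{p_v(y)}-\sqrt{z_{a(v)}(y)}\Big)^2 .
$$

It shows on which outcomes the tuple fails to explain the data.

**Definition 3 (padding).** Let $b=(b_{ji})$ be a nonnegative $k\times k$ matrix with positive row sums $b_j$. The *padded centers* are

$$
c_j=(1-\eta)z_j+\eta g_j,\qquad g_j=\frac1{b_j}\Big(\sum_i b_{ji}z_i+\frac Sk\Big).
$$

**Proposition 1.** Let $0<\eta\le1$ and let $(z_j)$ be $\eta$-accurate. Suppose that $b_{ji}\le w(C_j\cap A_i)\le2b_{ji}$ for all $i,j$. Then every edge $c_j\to q_j$ is $(4k/\eta)$-dominated, and

$$
\sum_j\sum_{v\in C_j}w_vD(p_v\|c_j)\le\Big(1+82\eta\big(2+\ln\tfrac{4k}{\eta}\big)\Big)\mathrm{OPT}.
$$

A suitable $b$ can be found by trying all matrices whose entries are zero or powers of two. It remains to find an accurate tuple.

### 3.2 Randomized Pruning

For $0<\epsilon\le1/2$, set

$$
\eta=\frac{10^{-4}\epsilon}{\ln(k/\epsilon)},\qquad \theta=\frac\eta{330},\qquad m=\Big\lceil\frac{16\,e^{1+8/\theta}}{\theta}\Big\rceil,\qquad T=\lfloor\log W\rfloor+1,
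$$

$$
r=\lceil4k\ln(10kT)\rceil,\qquad r'=m\Big\lceil\frac k\theta\ln(10mkT)\Big\rceil .
$$

All sampling is independent, with replacement, and proportional to weight.

**Algorithm 1 (divergence sparsification).**

1. Set $V_1=V$. For $\ell=1,2,\dots$, while $V_\ell\neq\emptyset$:
   - Sample $r$ probes $U_\ell$ from $V_\ell$.
   - Let $\tau_\ell$ be the least number for which the layer $L_\ell=\{v\in V_\ell:\min_{u\in U_\ell}h(p_u,p_v)\le\tau_\ell\}$ has weight at least $w(V_\ell)/2$.
   - Set $V_{\ell+1}=V_\ell\setminus L_\ell$.
2. Sample $r'$ further points from every layer. Let $V'$ consist of these points and all the probes.
3. Enumerate all tuples $(z_1,\dots,z_k)$ in which each $z_j$ is an average of $m$ points of $V'$, with repetition allowed. For each tuple, enumerate all matrices $b$ with entries in $\{0,1,2,4,\dots,2^{T-1}\}$ and positive row sums.
4. For each choice, compute the padded centers and assign every $v\in V$ to a center minimizing $D(p_v\|c_j)$. Return the cheapest partition found.

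Each round removes at least half of the remaining weight, so there are at most $T$ rounds. For fixed $k$ and $\epsilon$, the reduced set $V'$ has $O(T\log T)$ points.

### 3.3 Analysis of Divergence Sparsification

We first show that the layers are close to their probes on average.

**Lemma 3.** With probability at least $9/10$,

$$
\sum_\ell w(V_\ell)\,\tau_\ell\le32\,\mathrm{OPT}.\tag{5}
$$

Next we show that a small sample estimates the mean of a cluster in Hellinger distance. A sample can miss rare large entries, but those entries also make $F(C)$ large, so the error is small relative to $F(C)$.

**Lemma 4.** Let $C\subseteq V$ be nonempty, and let $\hat q$ be the average of $m$ samples from $C$. Then $w(C)\,\mathbb E\,h(q_C,\hat q)\le\theta F(C)$.

We cannot sample from $C_j$ directly. However, in a layer where $C_j$ has a substantial share of the weight, Step 2 supplies enough of its points. In the other layers, its points can be replaced by probes at a small total cost.

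**Proposition 2.** With probability at least $3/5$, some tuple enumerated in Step 3 is $\eta$-accurate.

Combining the two propositions gives the approximation scheme.

**Theorem 1.** For every instance of (1) and every $0<\epsilon\le1/2$, Algorithm 1 returns a partition of cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $3/5$. It uses

$$
nd\,(2+\log W)^{(k/\epsilon)^{O(1/\epsilon)}}
$$

arithmetic operations, counting square roots and logarithms as operations.

**Remarks.** Independent repetitions reduce the failure probability exponentially. For fixed $k$ and $\epsilon$, the bound is polynomial even when weights are written in binary. With unit weights it is $nd\,\mathrm{polylog}(n)$. Since $(2+\log n)^a\le 2^{O(a\log a)}n$ for $a\ge2$, it is then also at most $2^{(k/\epsilon)^{O(1/\epsilon)}}n^2d$.

### 3.4 Additional Consequences

The *entropy impurity* of a partition, used to split nodes of decision trees, is

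$$
\sum_jw(C_j)H(q_{C_j})=\sum_jF(C_j)+\sum_vw_vH(p_v).
$$

The last term is nonnegative and does not depend on the partition. Hence Theorem 1 also gives a $(1+\epsilon)$-approximation for entropy impurity, for fixed $k$ and arbitrary $d$. This improves the constant factors of [8, 15] in that setting.

If extra clusters are allowed, Step 1 alone gives a guarantee, in time polynomial in $k$.

**Proposition 3.** Split each layer $L_\ell$ according to the nearest probe in $U_\ell$. This gives $O(kT\log(kT))$ clusters. Whenever (5) holds, their total cost is at most $(257+128\ln k)\,\mathrm{OPT}$.

## 4 Hardness of Approximation

We now show that both restrictions in Theorem 1, fixed $k$ and the large dependence on $\epsilon$, are needed. The following lemma lets us build instances from arbitrary nonnegative vectors.

**Lemma 5.** Given weighted nonnegative rational vectors, one can compute in polynomial time a number $Q$ and distributions with the same weights such that, for every partition,

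$$
\text{old cost}\ \le\ Q\cdot\text{new cost}\ \le\ \text{old cost}+1 .
$$

Moreover, replacing each point $v$ by $w_v$ copies of unit weight does not change $\mathrm{OPT}$.

### 4.1 Many Clusters

A point that has a coordinate to itself pays in proportion to the logarithm of its cluster's weight relative to its own. It can therefore afford to join a moderately heavy cluster but not a very heavy one. We use this effect to encode Dominating Set.

Let $G$ be a graph with $N$ vertices whose closed neighborhoods $\Gamma(u)$ have size at most $s$. Let $\mathrm{dom}(G)$ be its domination number. Put

$$
K=6s^2,\qquad R=\min\{N,2^K\},\qquad \alpha=3K,\qquad\beta=K(\alpha+1),\qquad\gamma=\beta(1+5RK).
$$

For every vertex $u$, create four points. We call the last three the *triple* of $u$.

| Point | Weight | Rate |
|---|---|---|
| client | $1$ | $1/(\alpha+1)$ |
| guard | $2^\alpha$ | $1/\beta$ |
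| switch | $2^\beta$ | $K/(\gamma-\beta)$ |
| anchor | $2^\gamma$ | $0$ |

There are three kinds of coordinates. All entries not listed are zero.

- The *name coordinate* of $u$ equals 1 on the triple of $u$.
- The *demand coordinate* of $v$ equals 1 on the client of $v$ and on the triple of every $u\in\Gamma(v)$.
- Each point has a *private coordinate*, where its entry is its rate divided by its weight.

Set $k=2N$. Each triple is meant to occupy two clusters. Putting the guard with the switch is cheap, but then both clusters are too heavy for clients. Putting the switch with the anchor costs about $K$ bits, and frees the guard to serve the clients of $\Gamma(u)$.

**Proposition 4.** This instance satisfies $K\,\mathrm{dom}(G)\le\mathrm{OPT}/\ln2\le2K\,\mathrm{dom}(G)$.

We use two known gap results.

- There is an absolute constant $c_1$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to estimate $\mathrm{dom}(G)$ within a factor $\ln\Delta-c_1\ln\ln\Delta$ on graphs of maximum degree $\Delta$ [7].
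- There is $c_2>0$ such that it is NP-hard to estimate $\mathrm{dom}(G)$ within a factor $c_2\log N$ on general graphs. This is the Set Cover bound of [19], transferred by the standard reduction.

**Theorem 2.** For every constant $\rho\ge1$, it is NP-hard to approximate KL clustering within a factor $\rho$, even with unit weights. With weights written in binary, it is NP-hard within a factor $c\log n$, for an absolute constant $c>0$.

### 4.2 Three Clusters

A *three-terminal cut* is a set of edges that separates three given vertices from one another. There is $\delta>0$ such that, in multigraphs with $\mu$ edges, it is NP-hard to estimate the minimum size of such a cut within additive error $\delta\mu$. This follows from the linear-size reduction from Max-Cut in [9] and the gap hardness of Max-Cut [11].

**Theorem 3.** There is $c>0$ such that KL clustering with $k=3$ and unit weights is NP-hard to approximate within a factor $1+c/\log n$. Consequently, under randomized ETH, no $(1+\epsilon)$-approximation scheme runs in time $2^{2^{o(1/\epsilon)}}$ times a polynomial in the input length.

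**Remarks.** For $k=3$, Theorem 1 has dependence $2^{2^{O(\epsilon^{-1}\log(1/\epsilon))}}$, so the second exponent is tight up to a factor $\log(1/\epsilon)$. By contrast, $2^{\mathrm{poly}(1/\epsilon)}$ suffices when probabilities are bounded away from zero [3]. For general $k$ and unit weights, we do not determine the exact growth of the best factor: it is unbounded by Theorem 2 and at most $O(\log n)$ by [6].

## 5 Appendix

### 5.1 Proof of Lemma 1

It suffices to treat one coordinate. If $c=0$, the first claim is trivial, and in the second claim $p=0$. Otherwise, by homogeneity take $c=1$ and $p=x^2$. Then $D=2x^2\ln x-x^2+1$ and $h=(x-1)^2$.

Let $\varphi(x)=x\ln x-x+1$, which is nonnegative. We have $D-h=2x\varphi(x)\ge0$, which proves the first claim.

For the second, put

$$
g(x)=2h-D=3x^2-4x+1-2x^2\ln x .
$$

Then $g(1)=0$ and $g'=-4\varphi\le0$. Hence $D\le2h$ for $x\le1$. For $x\ge1$, put

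$$
\tilde g(x)=(2+2\ln x)h-D=3x^2-4x+1-(4x-2)\ln x .
$$

Then $\tilde g(1)=\tilde g'(1)=0$ and $\tilde g''(x)=6-4/x-2/x^2\ge0$. Hence $D\le(2+\ln x^2)h\le(2+\ln M)h$. ∎

### 5.2 Proof of Proposition 1

*Domination.* In every coordinate, $p\le2z+2(\sqrt p-\sqrt z)^2$. Apply this with $p=p_v$ and $z=z_{a(v)}$, and sum over $v\in C_j$ with weights:

$$
W_jq_j\le2\sum_iw(C_j\cap A_i)\,z_i+2S\le4\sum_ib_{ji}z_i+2S\le4k\,b_jg_j .
$$

Since $b_j\le W_j$, this gives $q_j\le4kg_j\le(4k/\eta)c_j$.

*Closeness.* Let $E=\sum_j\sum_{v\in C_j}w_vh(p_v,z_j)$. By (2), Lemma 1 and accuracy,

$$
E\le2\,\mathrm{OPT}+2\eta\,\mathrm{OPT}\le4\,\mathrm{OPT}.
$$

Because $z_{a(v)}$ is nearest to $p_v$, we have $\|S\|_1\le E$. For the same reason, (2) gives $h(z_j,z_i)\le4h(p_v,z_j)$ for every $v\in C_j\cap A_i$. Therefore $\sum_{i,j}b_{ji}h(z_j,z_i)\le4E$. By (3),

$$
b_j\,h(z_j,g_j)\le\sum_ib_{ji}h(z_j,z_i)+h(0,S/k)=\sum_ib_{ji}h(z_j,z_i)+\|S\|_1/k .
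$$

Summing over $j$ and using $W_j\le2b_j$, we get $\sum_jW_jh(z_j,g_j)\le10E\le40\,\mathrm{OPT}$.

Again by (3), $h(z_j,c_j)\le\eta\,h(z_j,g_j)$. So (2) gives

$$
\sum_jW_jh(q_j,c_j)\le(2\eta+80\eta)\,\mathrm{OPT}.
$$

Now apply Lemma 2 to each cluster with $M=4k/\eta$, and add the results. ∎

### 5.3 Proof of Lemma 3

For $v\in C_j$, put $e_v=h(p_v,q_j)$. By Lemma 1, $\sum_vw_ve_v\le\mathrm{OPT}$.

Condition on $V_\ell$. Let $\lambda_\ell$ be the least number such that the points of $V_\ell$ with $e_v\le\lambda_\ell$ have weight at least $\frac34w(V_\ell)$. Call these points *inner*. By minimality,

$$
w(\{v\in V:e_v\ge\lambda_\ell\})\ge w(V_\ell)/4.\tag{6}
$$

Call an optimal cluster *large* if its inner points have weight at least $w(V_\ell)/(4k)$. The inner points of the large clusters have total weight at least $w(V_\ell)/2$.

Except with probability $ke^{-r/(4k)}\le1/(10T)$, every large cluster contains an inner probe. In that case, by (2), each inner point $v$ of a large cluster has a probe $u$ with $h(p_u,p_v)\le4\lambda_\ell$. Hence $\tau_\ell\le4\lambda_\ell$. With probability at least $9/10$, this holds in every round.

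Fix $x>0$, and consider the first round with $\lambda_\ell\ge x$, if there is one. The weights $w(V_\ell)$ at least halve in each round, so (6) for that round gives

$$
\sum_{\ell:\lambda_\ell\ge x}w(V_\ell)\le8\,w(\{v\in V:e_v\ge x\}).
$$

Integrating over $x$ yields $\sum_\ell w(V_\ell)\lambda_\ell\le8\sum_vw_ve_v\le8\,\mathrm{OPT}$. This proves (5). ∎

### 5.4 Proof of Lemma 4

Fix a coordinate $y$ with $q_C(y)>0$. The other coordinates contribute zero to both sides. For a sample $v$ from $C$, let $X=p_v(y)/q_C(y)$, so that $\mathbb EX=1$. A bar will denote the average of $m$ independent copies.

The coordinate contributes $w(C)q_C(y)\,\mathbb E\varphi(X)$ to $F(C)$, where $\varphi(x)=x\ln x-x+1$. So it suffices to show

$$
\mathbb E\big(\sqrt{\bar X}-1\big)^2\le\theta\,\mathbb E\varphi(X).
$$

Let $M=e^{1+8/\theta}$, and split $X-1=Y+Z$ with

$$
Y=(X-1)\mathbf 1[X\le M],\qquad Z=(X-1)\mathbf 1[X>M].
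$$

On $(0,M]$ we have $\varphi''\ge1/M$, and $\varphi(1)=\varphi'(1)=0$. Hence $Y^2\le2M\varphi(X)$. For $x>M$ we have $\varphi(x)\ge(x-1)(\ln M-1)$. Hence $0\le Z\le(\theta/8)\varphi(X)$.

Put $a=\bar Y-\mathbb EY$ and $b=\bar Z-\mathbb EZ$, so that $\bar X-1=a+b$. Then

$$
\big(\sqrt{\bar X}-1\big)^2\le\min\{(a+b)^2,\ |a+b|\}\le4a^2+2|b|.
$$

For the second inequality, use the first term of the minimum if $|a|\ge|b|$, and the second term otherwise.

Finally, $\mathbb Ea^2\le\mathbb EY^2/m$ and $\mathbb E|b|\le2\,\mathbb EZ$. So the expectation is at most $(8M/m+\theta/2)\,\mathbb E\varphi(X)\le\theta\,\mathbb E\varphi(X)$. ∎

### 5.5 Proof of Proposition 2

Condition on an outcome of Step 1 that satisfies (5). Regard the samples of Step 2 as the first $r'$ terms of an infinite independent sequence from each layer.

For each $j$, draw $m$ layer indices independently, choosing $\ell$ with probability $w(C_j\cap L_\ell)/W_j$. For each index drawn, take the next unused term of that layer's sequence that lies in $C_j$. This produces $m$ independent samples from $C_j$. Let $\hat q_j$ be their average. By Lemma 4,

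$$
\mathbb E\sum_jW_jh(q_j,\hat q_j)\le\theta\,\mathrm{OPT}.
$$

Call a pair $(j,\ell)$ *rich* if $w(C_j\cap L_\ell)\ge(\theta/k)w(L_\ell)$, and *poor* otherwise. Replace each sample that came from a poor pair by its nearest probe in $U_\ell$, and let $z_j$ be the new average. By (3) and (5),

$$
\mathbb E\sum_jW_jh(\hat q_j,z_j)\le\sum_{(j,\ell)\text{ poor}}w(C_j\cap L_\ell)\,\tau_\ell\le\theta\sum_\ell w(L_\ell)\tau_\ell\le32\theta\,\mathrm{OPT}.
$$

By (2), $\mathbb E\sum_jW_jh(q_j,z_j)\le66\theta\,\mathrm{OPT}$. Since $\eta=330\theta$, Markov's inequality shows that $(z_j)$ is $\eta$-accurate with probability at least $4/5$.

It remains to check that this tuple is enumerated. Divide the first $r'$ terms of each sequence into $m$ equal blocks. For a rich pair $(j,\ell)$, a given block misses $C_j$ with probability at most $1/(10mkT)$. So with probability at least $9/10$, every rich pair has at least $m$ of its points among the first $r'$ terms. In that case every $z_j$ is an average of $m$ points of $V'$.

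Including the failure of (5), the total failure probability is at most $1/10+1/5+1/10=2/5$. ∎

### 5.6 Proof of Theorem 1

Suppose Step 3 enumerates an $\eta$-accurate tuple. Round each positive $w(C_j\cap A_i)$ down to a power of two, and keep the zeros. The resulting matrix $b$ is enumerated and satisfies the hypothesis of Proposition 1.

Put $L=\ln(k/\epsilon)>1$. Then $\ln(4k/\eta)=\ln(40000)+L+\ln L$, so $2+\ln(4k/\eta)\le15L$. It follows that $82\eta(2+\ln(4k/\eta))\le\epsilon$.

Thus the optimal partition, evaluated with the padded centers, costs at most $(1+\epsilon)\mathrm{OPT}$. Reassigning each point to its best center does not increase this cost. By (4), neither does replacing each center by the mean of its cluster. Proposition 2 gives the success probability.

There are at most $|V'|^{mk}(T+1)^{k^2}$ choices in Step 3, and each takes $O((n+m)dk)$ operations. Since $m=(k/\epsilon)^{O(1/\epsilon)}$ and $|V'|\le T(r+r')$, the stated bound follows. It also covers Steps 1 and 2. ∎

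### 5.7 Proof of Proposition 3

There are at most $rT$ clusters. Let $A\subseteq L_\ell$ be one of them, and let $B_j=A\cap C_j$, ignoring empty intersections. By (4),

$$
F(A)=\sum_jF(B_j)+\sum_jw(B_j)\,D(q_{B_j}\|q_A).
$$

By (3), both $q_{B_j}$ and $q_A$ have $h$-distance at most $\tau_\ell$ from the probe of $A$. Hence $h(q_{B_j},q_A)\le4\tau_\ell$. The edge $q_A\to q_{B_j}$ is $(w(A)/w(B_j))$-dominated. By Lemma 1, the last sum is therefore at most

$$
4\tau_\ell\sum_jw(B_j)\Big(2+\ln\frac{w(A)}{w(B_j)}\Big)\le4\tau_\ell\,w(A)\,(2+\ln k).
$$

Over all $A$, the sets $B_j$ refine the optimal partition, so their costs sum to at most $\mathrm{OPT}$. By (5), the total cost is at most $(1+128(2+\ln k))\,\mathrm{OPT}$. ∎

### 5.8 Proof of Lemma 5

Let $B\ge1$ be an integer with $\|p_v\|_1\le B$ for all $v$, and put $Q=WB^2+B$. Append to each vector the entry $Q-\|p_v\|_1$, and divide the vector by $Q$.

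Before the division, all appended entries and their means lie in $[Q-B,Q]$. For scalars, $D(a\|b)\le(a-b)^2/b$. So the new coordinate adds between $0$ and $WB^2/(Q-B)=1$ to the cost of any partition. Division by $Q$ divides all costs by $Q$.

For the second claim, take a partition of the copies and fix its means. Move all copies of each point to one mean of least divergence from that point, and then recompute the means. Neither step increases the cost, and afterwards no point is split. ∎

### 5.9 Proof of Proposition 4

We measure costs in bits, that is, we divide them by $\ln2$. Suppose a coordinate equals $\nu$ on points of total weight $W'>0$ in a cluster $C$, and equals zero on the rest of $C$. Its contribution to the cost of $C$ is

$$
\nu W'\log\frac{w(C)}{W'},\quad\text{which is at most}\quad\tfrac32\,\nu\,\big(w(C)-W'\big).\tag{7}
$$

In particular, the private coordinate of a point $v\in C$ costs its rate times $\log(w(C)/w_v)$. All rates are at most 1.

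*Upper bound.* Let $X$ be a minimum dominating set, and assign each vertex $v$ to some $u\in X\cap\Gamma(v)$.

For $u\notin X$, form the clusters {guard, switch} and {anchor}. Only the private coordinates of the guard and the switch contribute, and each costs at most 1.

For $u\in X$, form the cluster {switch, anchor}. It costs

$$
\frac K{\gamma-\beta}\log(1+2^{\gamma-\beta})\le K+1 .
$$

Form a second cluster from the guard of $u$ and the $j\le s$ clients assigned to $u$. Its weight is at most $2^{\alpha+1}$, so each of its $j+1$ private coordinates costs at most 1. At most $s+1$ other coordinates are nonzero on it, and all of them equal 1 on the guard. By (7), each costs at most $3j/2$. So this cluster costs at most $1+4sj$.

There are $2N$ clusters. Since $N\le s|X|$, their total cost is at most

$$
K|X|+2N+4sN\le K|X|+6s^2|X|=2K|X|.
$$

*Lower bound.* Take any partition into at most $2N$ clusters. Write its cost as $Z_1+Z_2+Z_3$, where:

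- $Z_1$ comes from the name coordinates and the private coordinates of guards;
- $Z_2$ comes from the private coordinates of switches;
- $Z_3$ comes from the demand coordinates and the private coordinates of clients.

If a cluster meets some triple, let its *owner* be a vertex whose triple has the greatest weight in it, breaking ties arbitrarily. Call $u$ *broken* if a point of its triple lies in a cluster owned by another vertex, or if its whole triple lies in one cluster.

In the first case, (7) shows that the name coordinate of $u$ costs at least $2^\alpha\ge5K2^K\ge5RK$. In the second case, the private coordinate of its guard costs at least $(\gamma-\alpha)/\beta\ge5RK$. So the number $n_b$ of broken vertices satisfies

$$
5RK\,n_b\le Z_1.\tag{8}
$$

Every unbroken vertex owns two or three clusters. Let $n_3$ be the number of unbroken vertices that own three, and let $n_0$ be the number of nonempty clusters with no owner. Counting clusters gives $2(N-n_b)+n_3+n_0\le2N$, so

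$$
n_3+n_0\le2n_b.\tag{9}
$$

Let $X$ be the set of vertices whose guard lies in a cluster of weight less than $2^\beta$. Such a cluster contains no switch or anchor. If $u\in X$ is unbroken and owns exactly two clusters, then its switch and anchor lie together, and the private coordinate of the switch costs at least $K$. By (9),

$$
|X|\le n_b+n_3+Z_2/K\le3n_b+Z_2/K .
$$

Now let $v$ be a vertex not dominated by $X$, and let $C$ be the cluster of its client. There are four cases.

1. If $w(C)\ge2^\beta$, the client's private coordinate costs at least $\beta/(\alpha+1)=K$.
2. If $w(C)<2^\beta$ and $C$ has an owner, then $C$ consists of clients and at least one guard, and all its guards belong to vertices of $X$. Within $C$, the demand coordinate of $v$ is therefore nonzero only on the client of $v$. It costs $\log w(C)\ge\alpha\ge K$.
3. If $C$ has no owner and has at least $2^K$ clients, the demand coordinate of $v$ costs $\log w(C)\ge K$.
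4. Otherwise, $C$ has no owner and has at most $R$ clients. By (9), this case covers at most $2Rn_b$ vertices.

So at most $Z_3/K+2Rn_b$ vertices are undominated. Adding them to $X$ gives a dominating set. By (8),

$$
\mathrm{dom}(G)\le5Rn_b+\frac{Z_2+Z_3}K\le\frac{Z_1+Z_2+Z_3}K .\qquad∎
$$

### 5.10 Proof of Theorem 2

Apply Lemma 5 to the instance of Section 4.1. By Proposition 4, the resulting distributions satisfy

$$
K\,\mathrm{dom}(G)\le Q\cdot\mathrm{OPT}/\ln2\le3K\,\mathrm{dom}(G).
$$

Evaluating the cost of a $\rho$-approximate partition numerically therefore estimates $\mathrm{dom}(G)$ within a factor $4\rho$.

For general graphs, take $s=N$. Then $\gamma$ is polynomial in $N$, so all weights and entries have polynomial bit length. There are $n=4N$ points, and the bound $c\log n$ follows from [19].

For graphs of fixed maximum degree $\Delta$, take $s=\Delta+1$. Since $R\le2^K$, all weights are bounded by a constant depending only on $\Delta$. Replacing the points by unit-weight copies then takes polynomial time and preserves $\mathrm{OPT}$. Given $\rho$, choose $\Delta$ large enough that $\ln\Delta-c_1\ln\ln\Delta>4\rho$, and apply [7]. ∎

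### 5.11 Proof of Theorem 3

Take a loopless multigraph with three terminals and $\mu$ edges. We may assume that $\mu$ is large and that no nonterminal is isolated, so there are at most $2\mu$ nonterminals.

Create one point for each vertex. Terminals have weight $\Lambda=\mu^3$, and the other points have weight 1. Each edge has a coordinate, equal to $1/w_v$ on each of its two endpoints $v$. Each terminal has a private coordinate equal to $1/\mu$. All other entries are zero. We again measure costs in bits.

Consider a partition into three clusters that separates the terminals, and let $C(v)$ be the cluster of $v$. The coordinate of an edge $uv$ costs exactly

$$
\log\frac{w(C(u))}{w_u}+\log\frac{w(C(v))}{w_v}-2\cdot\mathbf 1[C(u)=C(v)].
$$

Every cluster has weight in $[\Lambda,\Lambda+2\mu]$. Replacing these weights by $\Lambda$ lowers the sum over all edges by at most $6/\mu\le1$. By (7), the private coordinates cost at most 3 in total. So a partition that cuts $x$ edges has cost in $[Z_0+2x,\ Z_0+2x+4]$, where

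$$
Z_0=\sum_{uv}\Big(\log\frac\Lambda{w_u}+\log\frac\Lambda{w_v}-2\Big)=O(\mu\log\mu)
$$

does not depend on the partition.

A partition that puts two terminals together costs at least $\Lambda/\mu=\mu^2$ by (7), so it is not optimal. Let $x^*$ be the minimum size of a three-terminal cut. After applying Lemma 5, we have a unit-weight instance with $n=\Theta(\mu^3)$ points and

$$
Q\cdot\mathrm{OPT}/\ln2=Z_0+2x^*+O(1)=O(\mu\log\mu).
$$

A $(1+\epsilon)$-approximation therefore estimates $x^*$ within $O(1+\epsilon\mu\log\mu)$. For $\epsilon=c/\log n$ with $c$ small enough, this error is less than $\delta\mu$. This proves NP-hardness.

At that value of $\epsilon$, a scheme with dependence $2^{2^{o(1/\epsilon)}}$ would run in time $2^{n^{o(1)}}$. The reduction from 3-SAT has polynomial size, so this would contradict randomized ETH. ∎
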